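\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fC}{\mathfrak{C}}
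\newcommand{\op}{\mathrm{op}}
\newcommand{\bmax}{\widehat b_{\max}}

\title{A Short Proof of the Excess Risk Bound for\\ Plug-In Classification of Diffusion Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Fan and Liu bounded the excess risk of a plug-in classifier for multidimensional diffusion paths by the square roots of the time step and of the drift estimation error, and deduced a rate for neural network estimators. We give a short proof of both results. Subtracting one common correction from all the scores leaves the classifier unchanged and makes their exponentials integrate to at most one. The classical $L^1$ bound for plug-in rules then reduces the excess risk to the score error of the true class, which one It\^o isometry controls. No drift estimator is evaluated along the paths of another class. This removes the change-of-class lemma of the original proof, and with it the loss of $\varepsilon$ in the exponent of the rate. The argument needs no Novikov assumption, uses only second moments, and also covers an estimated diffusion coefficient.
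\end{abstract}

\section{Introduction}

We consider the problem of recovering a label $Y\in\calY\coloneqq\{1,\dots,K\}$ from a path of the $\RR^d$-valued diffusion
\begin{equation}\label{eq:sde}
\dd X_t=b_Y(X_t)\,\dd t+\sigma(X_t)\,\dd B_t,\qquad t\in[0,T].
\end{equation}
Here $B$ is a standard Brownian motion in $\RR^d$, and $X_0$, $B$ and $Y$ are independent. The drifts $b_1,\dots,b_K$ are unknown. The priors $\fp_k\coloneqq\PP(Y=k)$ are known, and so is $\sigma$ except in Appendix~\ref{app:sigma}.

Paths are recorded at the times $t_m=m\Delta$, $0\le m\le M$, where $\Delta=T/M$. The training set $\calD_N$ consists of $N$ independent recorded paths, of which $N_k$ come from class $k$, and is independent of $(X,Y)$. A plug-in classifier estimates each $b_k$ from $\calD_N$, inserts the estimates into a discretized likelihood, and returns the most probable label. The question is how much worse it is than the best classifier that knows the drifts and sees the whole path.

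\subsection{Literature Review and Motivation}

Classification of diffusion paths was studied by \citet{Cadre2013}, \citet{Gadat2020} and \citet{Denis2020}. In dimension one, \citet{Denis2024} bounded the excess risk of nonparametric plug-in rules by the discretization and estimation errors. \citet{ZFL} proved such a bound in every dimension (their Theorem~2.5). They combined it with the drift estimates of \citet{ZLH} to obtain a rate for neural networks (their Theorem~2.7). These are the two theorems that we reprove. For faster rates in more specific settings, see \citet{EllaMintsa2026} and \citet{MengReiss2026}.

The proofs of \citet{Denis2024} and \citet{ZFL} compare the true and estimated posterior probabilities through the Lipschitz property of the softmax map. This brings in the error of every estimator $\widehat b_k$ along the paths of every class $j$. Since $\widehat b_k$ is trained on class $k$, a further argument has to move the error from one class to another. That step costs a factor $\exp(\sqrt{c\log N})$ in the first paper and an arbitrarily small power of $N$ in the second. The same step appears in the recent work of \citet[Remark~5.3]{DDL} on particle systems. \citet{EllaMintsa2025} obtains a rate without loss for two classes in dimension one, with $\sigma=1$ and compactly supported drifts.

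We compare joint densities of $(X,Y)$ instead of posterior probabilities. Two known ideas are involved. The first is that the excess risk of a plug-in rule is at most the $L^1$ error of the weighted class densities; see \citet[Chapter~10]{DG1985} and \citet[Chapter~2]{DGL1996}. The second is to compare a diffusion with a discretized one by Girsanov's theorem, as in the analysis of Langevin and score-based samplers \citep{Dalalyan2017,Chen2023}. One obstacle remains: when $\sigma$ is not constant, the discretized likelihoods need not be probability densities on path space. We remove it by a correction that is the same for all classes.

\subsection{Contribution and Organization of this Paper}

\begin{enumerate}
\item Theorem~\ref{thm:decomposition} bounds the excess risk by $\sqrt\Delta$ and the error of each drift estimator \emph{on its own class}. It implies Theorem~2.5 of \citet{ZFL}. The proof uses no posterior probabilities, no intermediate discretized oracle, and no separate regularity estimates for the two terms of the likelihood.
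\item Theorem~\ref{thm:NN} gives their Theorem~2.7 with $\varepsilon=0$. It follows by inserting the drift estimation rate into Theorem~\ref{thm:decomposition}. Their change-of-class lemma (Lemma~A.2) is not needed, and nothing takes its place.
\item \citet{ZFL} quote the drift estimation rate from \citet{ZLH}. We include a short proof of it, so that the only facts we quote about networks are two deterministic bounds of \citet{SH2020}.
\end{enumerate}

Section~\ref{sec:main} defines the classifier and states the theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs and replaces all of Appendix~A of \citet{ZFL}. Appendix~\ref{app:drift} proves the drift estimation rate. Appendix~\ref{app:sigma} treats an unknown $\sigma$.

\subsection{Notation}

We use $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\op}$ for the operator norm, $\|\cdot\|_{\sup}$ for the uniform norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $z_+\coloneqq\max(z,0)$, $a\coloneqq\sigma\sigma^\top$, and $\eta(t)\coloneqq t_m$ for $t\in[t_m,t_{m+1})$. The symbols $\PP_k$ and $\EE_k$ refer to conditioning on $Y=k$. Risks and expectations include the average over $\calD_N$ unless $\calD_N$ is said to be fixed. The letter $\fC$ stands for constants that depend only on $T$, $\|X_0\|_2$, $\max_k|b_k(0)|$ and the numbers $L_b,L_\sigma,\Lambda$ below.

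\section{Construction and Convergence Analysis of the Plug-In Classifier}\label{sec:main}

The following hypotheses are in force everywhere.

\begin{assumption}\label{ass:model}\leavevmode
\begin{enumerate}
\item[(a)] Every $\fp_k$ is positive, and $\EE|X_0|^2<\infty$.
\item[(b)] Every $b_k$ is $L_b$-Lipschitz, and $\sigma:\RR^d\to\RR^{d\times d}$ is $L_\sigma$-Lipschitz.
\item[(c)] For all $x$, the matrix $\sigma(x)$ is invertible, $|\sigma(x)|\le\Lambda$ and $|a(x)^{-1}|_{\op}\le\Lambda$.
\end{enumerate}
\end{assumption}

They follow from Assumptions~2.1--2.3 of \citet{ZFL}, which also ask for a fourth moment and for Novikov's condition. The drifts may be unbounded.

\subsection{Bayes classifier}

A classifier is a measurable map $g:\mathcal C([0,T],\RR^d)\to\calY$. Its risk is $\calR(g)\coloneqq\PP(g(X)\ne Y)$, and a Bayes classifier $g^*$ is one of least risk. Let $\mu$ be the law of the solution of \eqref{eq:sde} with the drift set to zero. For a progressively measurable $\RR^d$-valued functional $h$ of the path, with bounded trajectories, put
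\[
\ell(h)\coloneqq\int_0^T h_t^\top\,\dd X_t-\frac12\int_0^T h_t^\top a(X_t)\,h_t\,\dd t .
\]
The true scores are $F_k^*\coloneqq\ell(h_k^*)$, where $h^*_{k,t}\coloneqq(a^{-1}b_k)(X_t)$. We need Girsanov's theorem in the following standard form.

\begin{proposition}\label{prop:girsanov}
For every such $h$, we have $\int e^{\ell(h)}\,\dd\mu\le1$. The law of $X$ under $\PP_k$ has density $e^{F_k^*}$ with respect to $\mu$.
\end{proposition}

Thus $(X,Y)$ has joint density $\fp_ke^{F_k^*}$, and $g^*$ maximizes this quantity over $k$.

\subsection{Construction of the NN-based plug-in classifier}

The classifier is that of \citet{ZFL}, without modification.

\paragraph{Step 1: Discretized scores.}
Given estimators $\widehat b_k:\RR^d\to\RR^d$ built from $\calD_N$, set
\begin{equation}\label{eq:Fhat}
\widehat F_k\coloneqq\sum_{m=0}^{M-1}\Big[(a^{-1}\widehat b_k)(X_{t_m})^\top(X_{t_{m+1}}-X_{t_m})-\frac\Delta2\,(\widehat b_k^\top a^{-1}\widehat b_k)(X_{t_m})\Big].
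\end{equation}
The plug-in classifier $\widehat g$ returns a maximizer of $k\mapsto\fp_ke^{\widehat F_k}$. Dividing these numbers by their sum, as the softmax map does, does not change the maximizers.

\paragraph{Step 2: Network estimators of the drifts.}
A ReLU network of depth $L$ and widths $\mathbf p=(d,p_1,\dots,p_L,1)$ is a map $f(x)=W_Lx_L$, where $x_0=x$ and $x_j=(W_{j-1}x_{j-1}-\mathbf v_j)_+\in\RR^{p_j}$ for $1\le j\le L$. Fix a compact set $\calK\subset\RR^d$. The class $\calF=\calF(L,\mathbf p,s,F)$ consists of the functions $f\mathbf 1_{\calK}$, where $f$ is such a network, $|f|\le F$ on $\calK$, all entries of the $W_j$ and $\mathbf v_j$ lie in $[-1,1]$, and at most $s$ of these entries are nonzero.

Let $X^{(1)},\dots,X^{(N_k)}$ be the training paths of class $k$. The $i$-th coordinate $\widehat b_k^i\in\calF$ is an approximate minimizer of
\[
\calQ_k^i(f)\coloneqq\frac1{N_kM}\sum_{j=1}^{N_k}\sum_{m=0}^{M-1}\bigg(\frac{X^{(j),i}_{t_{m+1}}-X^{(j),i}_{t_m}}{\Delta}-f\big(X^{(j)}_{t_m}\big)\bigg)^2 .
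\]
The optimization error is $\Psi\coloneqq\max_{k,i}\EE\big[\calQ_k^i(\widehat b_k^i)-\inf_{f\in\calF}\calQ_k^i(f)\big]$.

\subsection{Main Theorems}

The error of $\widehat b_k$ on its own class is
\[
\calE_k(\widehat b_k,b_k)\coloneqq\EE_k\bigg[\frac1M\sum_{m=0}^{M-1}\big|(\widehat b_k-b_k)(X_{t_m})\big|^2\bigg].
\]
The global error $\calE(\widehat b_k,b_k)$ is the same expression with $\EE$ in place of $\EE_k$. The first theorem applies to any bounded estimators.

\begin{theorem}\label{thm:decomposition}
Let Assumption~\ref{ass:model} hold, and let $\|\widehat b_k\|_{\sup}\le\bmax$ for all $k\in\calY$. Then
\begin{equation}\label{eq:main}
\calR(\widehat g)-\calR(g^*)\le 2\sqrt{\Lambda T}\,\Big(\sum_{k\in\calY}\fp_k\,\calE_k(\widehat b_k,b_k)\Big)^{1/2}+\fC\,(1+\bmax^2)\sqrt\Delta .
\end{equation}
In particular,
\begin{equation}\label{eq:main-global}
\calR(\widehat g)-\calR(g^*)\le 2\sqrt{K\Lambda T}\,\max_{k\in\calY}\calE(\widehat b_k,b_k)^{1/2}+\fC\,(1+\bmax^2)\sqrt\Delta .
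\end{equation}
\end{theorem}

Inequality \eqref{eq:main-global} is Theorem~2.5 of \citet{ZFL}, with $\sqrt K$ in place of $K^2$.

For the second theorem, recall the class $\calG=\calG(q,\mathbf d,\boldsymbol\tau,\boldsymbol\beta,\widetilde K)$ of \citet{SH2020}. Its elements are compositions $g_q\circ\dots\circ g_0$ of maps $g_i:J_i^{d_i}\to J_{i+1}^{d_{i+1}}$, where the $J_i\subset[-\widetilde K,\widetilde K]$ are compact intervals, $d_0=d$ and $d_{q+1}=1$. Each coordinate of $g_i$ depends on at most $\tau_i$ variables and has $\beta_i$-H\"older norm at most $\widetilde K$. Put
\[
\beta_i^*\coloneqq\beta_i\prod_{l=i+1}^q\min(\beta_l,1),\qquad \phi_N\coloneqq\max_{0\le i\le q}N^{-2\beta_i^*/(2\beta_i^*+\tau_i)} .
\]

\begin{assumption}\label{ass:NN}\leavevmode
\begin{enumerate}
\item[(a)] $N_k=N/K\ge2$ for all $k$.
\item[(b)] Each $b_k$ vanishes outside $\calK$, and each of its coordinates agrees on $\calK$ with an element of $\calG$.
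\item[(c)] $F\ge\max(1,\max_k\|b_k\|_{\sup})$, $L\ge1$, $s\ge2$, and
\[
c_0\log N\le L\lesssim\log N,\qquad \min_{1\le j\le L}p_j\gtrsim N\phi_N,\qquad s\asymp N\phi_N\log N,
\]
where $c_0$ is the constant of Lemma~\ref{lem:networks}.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:NN}
Under Assumptions~\ref{ass:model} and~\ref{ass:NN}, the network classifier satisfies
\[
\calR(\widehat g)-\calR(g^*)\le C\Big(\sqrt\Delta+\sqrt\Psi+\phi_N^{1/2}\log^{3/2}N\Big).
\]
The constant $C$ depends only on $\fC$, $K$, $F$, the parameters of $\calG$ and the constants implicit in Assumption~\ref{ass:NN}(c).
\end{theorem}

Theorem~2.7 of \citet{ZFL} assumes in addition that $\Delta$ and $\Psi$ are $O(\phi_N\log^3N)$. It gives the bound $C_\varepsilon(\sqrt\Delta+\phi_N^{1/2-\varepsilon}\log^{3/2-\varepsilon}N)$ for $0<\varepsilon\le1/4$, with $C_\varepsilon\to\infty$ as $\varepsilon\to0$. Since $\phi_N\log N$ is bounded, Theorem~\ref{thm:NN} gives that bound with a constant independent of $\varepsilon$, including at $\varepsilon=0$.

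\begin{remark}[Support and depth]
Assumption~\ref{ass:NN} spells out two conventions of \citet{ZFL}. First, their condition $b_k\in\calG$ is meant as a compact support condition (see their Remark~2.8). Some such condition is needed, because all the scores vanish on paths that avoid $\calK$. Second, their condition $L\asymp\log_2N$ carries the lower constant required by the approximation theorem of \citet{SH2020}, on which their drift estimate rests. Neither convention concerns Theorem~\ref{thm:decomposition}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A plug-in rule can fail because the score of the true class is too low, or because the score of another class is too high. Earlier proofs estimate both effects, and the second forces a change of class. Once the estimated densities have total mass at most one, their total surplus over the true densities is at most their total deficit. It is then enough to estimate the first effect. This is why the proof is shorter, and also why the rate is better.

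\medskip\noindent\textbf{Limitation.}
Like the original proof, ours needs a bounded and uniformly elliptic diffusion coefficient. The dimension does not appear in \eqref{eq:main}, but $\Lambda$, $\bmax$ and $\|X_0\|_2$ usually grow with it. We do not claim that the term $\sqrt\Delta$ or the logarithmic factor is optimal.

\appendix

\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:girsanov}]
Under $\mu$, the process $X-X_0$ is a continuous martingale with bracket $\int_0^\cdot a(X_t)\,\dd t$. Hence $e^{\ell(h)}$ is the terminal value of a positive local martingale started at $1$, and its mean is at most $1$.

If $b_k$ is bounded, so is $\sigma^{-1}b_k$, and the second claim follows from Girsanov's theorem and uniqueness in law. In general, apply this to $b_k\circ\Pi_R$, where $\Pi_R$ is the projection onto the ball of radius $R$. On the set $\{\sup_t|X_t|<R\}$, this replacement changes neither the law of the solution (by pathwise uniqueness up to the exit time) nor $F_k^*$. These sets increase to the whole path space.
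\end{proof}

The next lemma is the classical $L^1$ bound for plug-in rules, written in one-sided form.

\begin{lemma}\label{lem:L1}
Let $\gamma_k,\widehat\gamma_k$ be positive functions with $\PP(X\in\dd x,\,Y=k)=\gamma_k(x)\,\mu(\dd x)$ and $\sum_k\int\widehat\gamma_k\,\dd\mu\le1$. If $\widehat g(x)$ maximizes $k\mapsto\widehat\gamma_k(x)$, then every classifier $g$ satisfies
\[
\calR(\widehat g)-\calR(g)\le2\,\EE\bigg[\Big(\log\frac{\gamma_Y(X)}{\widehat\gamma_Y(X)}\Big)_+\bigg].
\]
\end{lemma}

\begin{proof}
Since $\widehat\gamma_{\widehat g}\ge\widehat\gamma_g$, at points where $g\ne\widehat g$ we have
\[
\gamma_g-\gamma_{\widehat g}\le(\gamma_g-\widehat\gamma_g)+(\widehat\gamma_{\widehat g}-\gamma_{\widehat g})\le\sum_k|\gamma_k-\widehat\gamma_k| .
\]
Integrate, and use $|z|=2z_+-z$ together with $\sum_k\int(\gamma_k-\widehat\gamma_k)\,\dd\mu\ge0$:
\[
\calR(\widehat g)-\calR(g)=\int(\gamma_g-\gamma_{\widehat g})\,\dd\mu\le2\sum_k\int(\gamma_k-\widehat\gamma_k)_+\,\dd\mu=2\,\EE\bigg[\Big(1-\frac{\widehat\gamma_Y(X)}{\gamma_Y(X)}\Big)_+\bigg].
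\]
Finally, $1-z\le\log(1/z)$ for $z>0$.
\end{proof}

We also recall the usual bound on increments. Under $\PP_k$,
\[
\|X_t\|_2\le\|X_0\|_2+T|b_k(0)|+\Lambda\sqrt T+L_b\int_0^t\|X_u\|_2\,\dd u,
\]
so $\sup_t\|X_t\|_2\le\fC$ by Gronwall's lemma. Therefore, under each $\PP_k$ and hence under $\PP$,
\begin{equation}\label{eq:increment}
\|X_t-X_{\eta(t)}\|_2\le\Delta\sup_u\|b_Y(X_u)\|_2+\Lambda\sqrt\Delta\le\fC\sqrt\Delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
{\sc Step 1. A common correction of the scores.} Fix $\calD_N$ and put
\[
\widehat h_{k,t}\coloneqq(a^{-1}\widehat b_k)(X_{\eta(t)}),\qquad A_t\coloneqq a(X_t)-a(X_{\eta(t)}),\qquad \rho\coloneqq\frac{\Lambda^2\bmax^2}{2}\int_0^T|A_t|_{\op}\,\dd t .
\]
By \eqref{eq:Fhat} and the bound $|\widehat h_{k,t}|\le\Lambda\bmax$,
\begin{equation}\label{eq:correction}
\big|\widehat F_k-\ell(\widehat h_k)\big|=\frac12\bigg|\int_0^T\widehat h_{k,t}^\top A_t\,\widehat h_{k,t}\,\dd t\bigg|\le\rho .
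\end{equation}
Let $\gamma_k\coloneqq\fp_ke^{F_k^*}$ and $\widehat\gamma_k\coloneqq\fp_ke^{\widehat F_k-\rho}$. Since $\rho$ does not depend on $k$, the label $\widehat g$ maximizes $\widehat\gamma_k$. By \eqref{eq:correction} and Proposition~\ref{prop:girsanov}, we have $\int\widehat\gamma_k\,\dd\mu\le\fp_k$, so Lemma~\ref{lem:L1} applies. Using \eqref{eq:correction} again and averaging over $\calD_N$, we get
\begin{equation}\label{eq:reduction}
\calR(\widehat g)-\calR(g^*)\le2\,\EE\Big[\big(\ell(h_Y^*)-\ell(\widehat h_Y)\big)_+\Big]+4\,\EE\rho .
\end{equation}

{\sc Step 2. The score of the true class.} Put
\begin{equation}\label{eq:v}
v_t\coloneqq\sigma(X_t)^\top\big(h^*_{Y,t}-\widehat h_{Y,t}\big)=\sigma(X_t)^{-1}\big(b_Y(X_t)-\widehat b_Y(X_{\eta(t)})-A_t\widehat h_{Y,t}\big)
\end{equation}
and $r\coloneqq\big(\EE\int_0^T|v_t|^2\,\dd t\big)^{1/2}$. We have $|\sigma^{-1}|_{\op}\le\sqrt\Lambda$ and $|A_t|_{\op}\le2\Lambda L_\sigma|X_t-X_{\eta(t)}|$, so
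\[
|v_t|\le\sqrt\Lambda\,\big|(b_Y-\widehat b_Y)(X_{\eta(t)})\big|+\sqrt\Lambda\,\big(L_b+2\Lambda^2L_\sigma\bmax\big)\,|X_t-X_{\eta(t)}| .
\]
With \eqref{eq:increment}, these bounds give
\begin{equation}\label{eq:r}
r\le\sqrt{\Lambda T}\,\Big(\sum_k\fp_k\,\calE_k(\widehat b_k,b_k)\Big)^{1/2}+\fC(1+\bmax)\sqrt\Delta,\qquad \EE\rho\le\fC\,\bmax^2\sqrt\Delta .
\end{equation}
Insert $\dd X_t=a(X_t)h^*_{Y,t}\,\dd t+\sigma(X_t)\,\dd B_t$ into the definition of $\ell$ and complete the square:
\[
\ell(h_Y^*)-\ell(\widehat h_Y)=\int_0^Tv_t^\top\dd B_t+\frac12\int_0^T|v_t|^2\,\dd t .
\]
Since $B$ is independent of $(Y,\calD_N)$, the stochastic integral is centered and has $L^2$ norm $r$. Its positive part therefore has mean at most $r/2$, and \eqref{eq:reduction} bounds the excess risk by $r+r^2+4\EE\rho$. The excess risk is also at most $1$. Whether $r\le1$ or $r>1$, it is thus at most $2r+4\EE\rho$, and \eqref{eq:main} follows from \eqref{eq:r}. For \eqref{eq:main-global}, note that $\fp_k\calE_k(\widehat b_k,b_k)\le\calE(\widehat b_k,b_k)$.
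\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NN}]
Apply \eqref{eq:main} with $\bmax=\sqrt d\,F$, and bound each $\calE_k(\widehat b_k,b_k)$ by Proposition~\ref{prop:drift} below.
\end{proof}

\section{Drift Estimation within One Class}\label{app:drift}

The following estimate is due to \citet[Theorem~2.1 and Corollary~2.3]{ZLH}, and \citet{ZFL} use it without proof. In this appendix, $C$ denotes constants with the dependence stated in Theorem~\ref{thm:NN}.

\begin{proposition}\label{prop:drift}
Under Assumptions~\ref{ass:model} and~\ref{ass:NN}, for every $k\in\calY$,
\[
\calE_k(\widehat b_k,b_k)\le C\big(\Psi+\Delta+\phi_N\log^3N\big).
\]
\end{proposition}

We quote two deterministic facts about networks. Let $\calN(\delta)$ be the least size of a $\delta$-net of $\calF$ for $\|\cdot\|_{\sup}$, with centers in $\calF$.

\begin{lemma}[\citealp{SH2020}]\label{lem:networks}\leavevmode
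\begin{enumerate}
\item[(a)] If $L\ge1$, $s\ge2$ and $0<\delta<1$, then $\log\calN(\delta)\le Cs\big(L\log s+\log(1/\delta)\big)$.
\item[(b)] There is a constant $c_0$, depending only on the parameters of $\calG$, such that Assumption~\ref{ass:NN} implies $\inf_{f\in\calF}\|f-b_k^i\|_{\sup}^2\le C\phi_N$ for all $k$ and $i$.
\end{enumerate}
\end{lemma}

On the unit cube, (a) is Lemma~5 of \citet{SH2020}, in the form given by \citet[Lemma~4.13]{OK2024}, and (b) is the approximation step in the proof of his Theorem~1. Both pass to any fixed cube, and then to its subset $\calK$. Indeed, two layers of bounded width, with parameters in $[-1,1]$, compute the positive and negative parts of a fixed affine map (large coefficients are obtained by repeating units). An affine change of variable thus turns $(L,s)$ into $(L+2,2s+O(1))$. An approximant with error $\delta$ is made to satisfy $|f|\le F$ by multiplying it by $F/(F+\delta)$, which at most doubles the error. For bounded $N$, part (b) holds with $f=0$.

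We also use Dudley's inequality \citep[Corollary~2.2.8]{VW1996}. Let $(G_f)_{f\in\calF}$ be a continuous process with $\EE e^{\theta(G_f-G_{f'})}\le\exp(\theta^2\kappa^2\|f-f'\|_{\sup}^2/2)$ for all $\theta\in\RR$ and $f,f'\in\calF$. Then, with a universal constant $c$,
\begin{equation}\label{eq:dudley}
\EE\sup_{\|f-f'\|_{\sup}\le\delta}|G_f-G_{f'}|\le c\,\kappa\int_0^\delta\sqrt{\log\calN(x)}\,\dd x .
\end{equation}

In the proof below, one exponential moment controls both the noise and the passage from the training paths to a new path. This device is familiar in statistical learning; see \citet{Zhang2006} and \citet{LRS2015}.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Fix $k$ and $i$, work under $\PP_k$, and write $b=b_k^i$, $\widehat f=\widehat b_k^i$, $\calQ=\calQ_k^i$ and $n=N/K$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm given by averaging over the $nM$ training points. For a fixed function $u$, put $\|u\|^2\coloneqq\EE\|u\|_n^2$. We must bound $\EE\|\widehat f-b\|^2$.

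Along each path, $(X^i_{t_{m+1}}-X^i_{t_m})/\Delta=b(X_{t_m})+I_m+\xi_m$, where
\[
I_m\coloneqq\frac1\Delta\int_{t_m}^{t_{m+1}}\big(b(X_t)-b(X_{t_m})\big)\,\dd t,\qquad \xi_m\coloneqq\frac1\Delta\int_{t_m}^{t_{m+1}}\sigma^i(X_t)\,\dd B_t
\]
and $\sigma^i$ is the $i$-th row of $\sigma$. By \eqref{eq:increment}, $\EE\|I\|_n^2\le C\Delta$. For $f\in\calF$ and $u=f-b$, define
\[
Z(f)\coloneqq\tfrac18\|u\|^2-\tfrac12\|u\|_n^2+2\langle u,\xi\rangle_n .
\]

{\sc Step 1. Reduction to $Z$.} We have $\calQ(f)-\calQ(b)=\|u\|_n^2-2\langle u,I+\xi\rangle_n$ and $2|\langle u,I\rangle_n|\le\frac12\|u\|_n^2+2\|I\|_n^2$. Hence
\[
\tfrac18\|u\|^2-Z(f)-2\|I\|_n^2\le\calQ(f)-\calQ(b)\le\tfrac32\|u\|_n^2-2\langle u,\xi\rangle_n+2\|I\|_n^2 .
\]
Use the left inequality at $\widehat f$. Use the right one at a fixed $f$, for which $\langle u,\xi\rangle_n$ is centered. This gives
\begin{equation}\label{eq:oracle}
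\tfrac18\EE\|\widehat f-b\|^2\le\Psi+\tfrac32\inf_{f\in\calF}\|f-b\|_{\sup}^2+C\Delta+\EE\sup_{f\in\calF}Z(f).
\end{equation}

{\sc Step 2. An exponential moment.} Fix $f$. For a single path, let $V\coloneqq\frac1M\sum_mu(X_{t_m})^2\le4F^2$ and $S\coloneqq\frac1M\sum_mu(X_{t_m})\xi_m$. Then $S$ is a stochastic integral with bracket at most $\Lambda^2V/T$. With $\lambda\coloneqq\min\{T/(16\Lambda^2),\,1/(2F^2)\}$, the exponential supermartingale gives $\EE e^{4\lambda S-\lambda V/2}\le1$. By the Cauchy--Schwarz inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\EE e^{2\lambda S-\lambda V/2}\le\big(\EE e^{-\lambda V/2}\big)^{1/2}\le\big(1-\lambda\|u\|^2/4\big)^{1/2}\le e^{-\lambda\|u\|^2/8}.
\]
The $n$ paths are independent, so $\EE e^{n\lambda Z(f)}\le1$.

{\sc Step 3. The supremum.} Put $H\coloneqq s(L\log s+\log n)\ge1$. By Step~2, Jensen's inequality and Lemma~\ref{lem:networks}(a), the maximum of $Z$ over a minimal $(1/n)$-net has mean at most $\log\calN(1/n)/(n\lambda)\le CH/n$.

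Moving $f$ to a nearest point of the net changes the two quadratic terms of $Z(f)$ by at most $4F/n$ in total. For the linear term, $\langle f-f',\xi\rangle_n$ is a stochastic integral with bracket at most $\Lambda^2\|f-f'\|_{\sup}^2/(nT)$. So \eqref{eq:dudley} applies with $\kappa=\Lambda/\sqrt{nT}$ and $\delta=1/n$, and bounds the expected largest change by $Cn^{-3/2}\sqrt H$. Altogether,
\[
\EE\sup_{f\in\calF}Z(f)\le CH/n\le C\phi_N\log^3N,
\]
where the last step uses Assumption~\ref{ass:NN}(c). Insert this and Lemma~\ref{lem:networks}(b) into \eqref{eq:oracle}, and sum over $i$.
\end{proof}

\section{Extension to an Estimated Diffusion Coefficient}\label{app:sigma}

Let $\widehat\sigma$ be an estimator built from $\calD_N$ that satisfies Assumption~\ref{ass:model}(c), and put $\widehat a\coloneqq\widehat\sigma\widehat\sigma^\top$. Let $\widehat g^{\,\widehat\sigma}$ be the classifier obtained by replacing $a$ with $\widehat a$ in \eqref{eq:Fhat}, and let
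\[
\calE(\widehat\sigma,\sigma)\coloneqq\EE\bigg[\frac1M\sum_{m=0}^{M-1}\big|(\widehat\sigma-\sigma)(X_{t_m})\big|_{\op}^2\bigg].
\]
The following statement contains Theorem~C.2 of \citet{ZFL}.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:decomposition}, the bounds \eqref{eq:main} and \eqref{eq:main-global} hold for $\widehat g^{\,\widehat\sigma}$ with $\sqrt\Delta+\calE(\widehat\sigma,\sigma)^{1/2}$ in place of $\sqrt\Delta$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:decomposition}, take $\widehat h_{k,t}\coloneqq(\widehat a^{-1}\widehat b_k)(X_{\eta(t)})$ and $A_t\coloneqq a(X_t)-\widehat a(X_{\eta(t)})$. Then \eqref{eq:correction}, \eqref{eq:reduction} and \eqref{eq:v} hold as written. The bound on $A_t$ becomes
\[
|A_t|_{\op}\le2\Lambda\Big(L_\sigma|X_t-X_{\eta(t)}|+\big|(\widehat\sigma-\sigma)(X_{\eta(t)})\big|_{\op}\Big),
\]
which replaces $\sqrt\Delta$ by $\sqrt\Delta+\calE(\widehat\sigma,\sigma)^{1/2}$ in \eqref{eq:r}. The rest of the proof is unchanged.
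\end{proof}

\end{document}
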